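# Scalable Stability of Consensus on Directed Strings Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consensus algorithm is scalably stable if it converges, with fixed gains, on every member of a growing family of networks. Tegling, Bamieh and Sandberg gave spectral conditions under which this fails for integrator agents of order $n\ge2$. We show that these conditions cannot be completed to an algorithmic test. This holds already for a string of identical modules of agents, with directed unit-weight links and at most two neighbors per agent. For double integrators with position gain 2 and velocity gain 1, and for suitable fixed rational gains at each order $n\ge3$, it is undecidable whether a given module yields consensus for every string length. In the worst case, the network size at which consensus first fails grows faster than any computable function of the module size. The problem becomes decidable if the string is closed into a ring, if each agent has at most one neighbor, or if $n=1$. The result for strings uses the exact values of the gains. On two-dimensional arrays, undecidability persists on an open set of gains and with a uniform stability margin.

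## 1. Introduction

A distributed controller is often designed before the size of its network is known. Tegling et al. (2023) showed that this is risky for consensus with relative feedback: gains that work in a small network can fail at a finite critical size $\bar N$. For agents of order $n\ge3$, this happens whenever the smallest real part of a non-zero Laplacian eigenvalue tends to zero. For $n=2$, it happens if that eigenvalue also keeps a positive angle to the real axis.

These conditions are sufficient for failure. General directed graphs are left to individual analysis (their Remark 4 and Section 4.1.2). This paper asks how far that analysis can be taken. Given the rule by which a modular network grows, can one decide whether a controller remains stable? If it does not, how large can $\bar N$ be?

One-dimensional formations appear to be the easiest case. Rings can be treated by Fourier methods or explicit characteristic polynomials (Cantos et al., 2016; Parsegov and Chebotarev, 2018). For strings, there are spectral results in the tridiagonal case (Veerman and Hammond, 2016), a reduction to rings under spatial reversibility (Langbort and D'Andrea, 2005), and necessary conditions for periodic arrangements of agents (Baldivieso and Veerman, 2019). One can also avoid the question by changing the control law (Hansson and Tegling, 2023).

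We prove that no general test exists for strings. From any Diophantine equation we construct a module whose strings lose stability, at some length, if and only if the equation has an integer solution. The controller is the same for all equations, all edges have weight one, and the end modules receive no special treatment. It follows that the worst-case critical size eventually exceeds every computable function of the module size.

Stability questions are known to be undecidable for switched linear systems (Blondel and Tsitsiklis, 2000), constrained random walks (Gamarnik, 2002) and polynomial vector fields (Korda, 2026). The closest result in spirit is the undecidability of the spectral gap of quantum spin chains (Bausch et al., 2020). There, the state space grows exponentially with the length and can hold the tape of a Turing machine. Our system is linear and time-invariant, and its dimension is proportional to the length. To our knowledge, undecidability has not been shown in this setting.

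Only two quantities are free to vary in a string: its length and the frequency. The proof therefore passes through a sign problem for linear recurrences with one real parameter. De les Coves et al. (2024) proved a positivity problem undecidable for recurrences over multivariate polynomial rings, while Baier et al. (2021) proved point-to-point reachability decidable with one parameter.

We borrow several ideas. Sines were used to enforce integrality by Richardson (1968), and Laczkovich (2003) showed how to do without the constant $\pi$. Storing integers in iterated powers of one real number goes back to Mills (1947). Representing signed couplings by two copies of a graph is standard (Bilu and Linial, 2006; Hendrickx, 2014).

Section 2 introduces the model and fixes the gains. Section 3 states the main result and its consequences, and Section 4 gives the construction. Section 5 examines which restrictions restore decidability, and Section 6 discusses the scope of the results. The facts that we use from logic are stated in Appendix A.

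## 2. Problem setup

The imaginary unit is $\mathbf j$. For a polynomial $P$, we write $\|P\|$ for the sum of the moduli of its coefficients.

### 2.1. Network model and definitions

A *module* is a set $\mathcal V$ of $m$ agents together with a set of links $\mathcal E\subset\mathcal V\times\mathcal V\times\{-1,0,1\}$, none of the form $(v,v,0)$. Its *neighborhood size* $q$ is the largest number of links with the same first entry.

The *string* $\mathcal G_M$ has node set $\mathcal V\times\{1,\dots,M\}$, so the network size is $N=mM$. For each $(v,v',\delta)\in\mathcal E$, it has an edge of weight one from $(v,i)$ to $(v',i+\delta)$ whenever both nodes exist. The tail of an edge measures its state relative to the head, which is called its neighbor.

The Laplacian $L$ has the outdegrees on its diagonal and an entry $-1$ for each edge. Its zero eigenvalue is simple if and only if some node can be reached from all others.

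### 2.2. Consensus and scalable stability

With gains $a_0,\dots,a_{n-1}>0$, the $n^{\text{th}}$ order consensus dynamics are
$$x^{(n)}=-\sum_{l=0}^{n-1}a_lLx^{(l)},\qquad x(t)\in\mathbb R^N. \tag{1}$$
Consensus means that the differences between agents, in each of $x,\dots,x^{(n-1)}$, tend to zero from every initial state. Define
$$a(s)=\sum_{l=0}^{n-1}a_ls^l,\qquad p_\lambda(s)=s^n+\lambda a(s),$$
and let $\Omega$ be the set of $\lambda\in\mathbb C$ for which all roots of $p_\lambda$ have negative real part. This set is open and invariant under conjugation.

The closed-loop poles are the roots of $p_\lambda$ as $\lambda$ ranges over the eigenvalues of $L$. Consensus is achieved if and only if zero is a simple eigenvalue of $L$ and all other eigenvalues lie in $\Omega$ (Fax and Murray, 2004; Tegling et al., 2023). For one graph and rational gains, this can be checked exactly.

**Definition 2.1.** For given gains, a module is *scalably stable* if (1) achieves consensus over $\mathcal G_M$ for every $M\ge1$. Otherwise, its *critical size* $\bar N$ is the smallest $mM$ for which consensus fails.

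This is the notion of Tegling et al. (2023), applied to the family $\{\mathcal G_M\}$.

### 2.3. Choice of gains

We need two properties of the controller.

**Lemma 2.2.** *For every $n\ge2$ there are positive rational gains, with $a_0=2$ and $a_1=1$ when $n=2$, such that:*

*(G1) $2-w\in\Omega$ if $|w|\le6/5$, and also if $w^8=16$ and $w\ne1\pm\mathbf j$.*

*(G2) $p_{1-\mathbf j}$ has a simple root at $2\mathbf j$, and its other roots have negative real part.*

*Proof.* Let $n=2$. The complex Routh–Hurwitz criterion (Tegling et al., 2023, proof of Theorem 4.1) says that a non-zero $\lambda$ lies in $\Omega$ if and only if
$$\mathrm{Re}\,\lambda>2(\mathrm{Im}\,\lambda)^2/|\lambda|^2 .$$
On the disc $|\lambda-2|\le6/5$, the left side is at least $4/5$ and the right side is at most $18/25$. The inequality also holds at $2\pm\sqrt2$, $2\pm\mathbf j\sqrt2$ and $3\pm\mathbf j$. This gives (G1). Property (G2) follows from $p_{1-\mathbf j}(s)=(s-2\mathbf j)(s+1+\mathbf j)$.

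For $n\ge3$ and rational $\eta>0$, take
$$a(s)=s^{n-2}(s+2)+\tfrac12(s^2+4)\big((s+\eta)^{n-2}-s^{n-2}\big).$$
This polynomial has degree $n-1$ and positive coefficients, and $p_{1-\mathbf j}(2\mathbf j)=0$. Let $\lambda$ range over the points in (G1) together with $1-\mathbf j$. They form a compact set that excludes zero. As $\eta\to0$,
$$p_\lambda(s)\to s^{n-2}(s^2+\lambda s+2\lambda),\qquad \eta^{2-n}p_\lambda(\eta s)\to2\lambda(s+1)^{n-2},$$
uniformly in $\lambda$ and locally uniformly in $s$. By Rouché's theorem, two roots tend to those of the quadratic, and the other $n-2$ equal $-\eta(1+o(1))$. Any sufficiently small $\eta$ therefore works. ∎

These gains are fixed throughout Sections 3 and 4.

## 3. Undecidability of scalable stability

### 3.1. Main result

**Theorem 3.1.** *Let $n\ge2$ and use the gains of Lemma 2.2. There is an algorithm that turns any non-constant $D\in\mathbb Z[y_1,\dots,y_k]$ into a module with $q=2$, such that every $\mathcal G_M$ has a node reachable from all others and the following hold.*

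1. *If $D$ has no integer zero with $\|y\|_\infty\le M$, then consensus is achieved over $\mathcal G_M$.*
2. *If $D$ has an integer zero, then for infinitely many $M$ the closed loop over $\mathcal G_M$ has a pole with positive real part.*

The proof occupies Section 4.

**Remark 1.** For $n=2$, the theorem holds for arbitrary gains $a_0,a_1>0$ if all edges are given the weight $a_0/(2a_1^2)$. Rescaling $s$ by $a_0/(2a_1)$ reduces this case to $a(s)=s+2$.

### 3.2. Implications for tests and for the critical network size

**Corollary 3.2.** *For the gains of Lemma 2.2, the set of scalably stable modules with $q\le2$ is not recursively enumerable. In particular, it is undecidable. The same holds if consensus is required only for all sufficiently large $M$.*

*Proof.* The module of Theorem 3.1 has either property exactly when $D$ has no integer zero. By (A1), such polynomials cannot be enumerated. ∎

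Up to relabeling, there are finitely many modules with at most $m$ agents and $q\le2$. Let $\bar N_{\max}(m)$ be the largest critical size among those that are not scalably stable.

**Corollary 3.3.** *For the gains of Lemma 2.2 and every computable $f:\mathbb N\to\mathbb N$, we have $\bar N_{\max}(m)>f(m)$ for all sufficiently large $m$.*

*Proof.* We may assume that $f$ is non-decreasing. By (A1) and Theorem 3.1, a program and an input determine, computably, a module that is scalably stable exactly when the program does not halt on that input.

By (A3), there is a program that acts as follows on input $i\ge1$. It computes the modules $\mathcal M_i$ and $\mathcal M_{i+1}$ belonging to itself with inputs $i$ and $i+1$. Call their sizes $m_i$ and $m_{i+1}$. It then tests the strings of $\mathcal M_i$ for all $M\le f(m_{i+1})+i$. It halts if all achieve consensus, and otherwise runs forever.

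If it ran forever, $\mathcal M_i$ would be scalably stable and every test would succeed, a contradiction. Hence it halts, and
$$f(m_{i+1})+i<\bar N(\mathcal M_i)<\infty .$$
In particular, the sizes $m_i$ are unbounded. For $m\ge m_1$, choose $i$ with $m_i\le m<m_{i+1}$. Then $\bar N_{\max}(m)>f(m_{i+1})\ge f(m)$. ∎

## 4. Construction of the module

We first encode the equation in the sign of a function of the length $M$ and one real parameter. We then turn this sign into the stability of a string with signed couplings. The last two steps transfer that string to the dynamics (1).

### 4.1. Encoding the equation

Let $d\ge1$ be the degree of $D$, and let $\tilde D(v_0,\dots,v_k)=v_0^dD(v_1/v_0,\dots,v_k/v_0)$. Set
$$r=2^k,\qquad b=2dr+2,\qquad J=b+r+2,\qquad C=100\,d\,2^d\|D\|,$$
and $e_i=2^{i-1}$ for $1\le i\le k+1$. With $g_\pm(x)=1\pm\mathbf jx-x^2$, define polynomials in $t$ by
$$E=(1-t^J)^M,\qquad \sigma_e=\frac{g_+(t^{J-e})^M-g_-(t^{J-e})^M}{2\mathbf j}\quad(-1\le e\le r). \tag{2}$$
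Let $v_0=\sigma_{-1}/t$ and $v_i=2t^{-e_i}\sigma_{e_i}$ for $1\le i\le k$. Put
$$W_M(t)=\Big(E-\frac1{100}\Big)\Big(\frac12-E\Big)-\Big(\frac{\sigma_0}{t^{r+1}}\Big)^2-\Big(\frac{\sigma_r}{t}\Big)^2-Ct(1+v^Tv)^d-\tilde D(v)^2 . \tag{3}$$

If $W_M(t)\ge0$, the first two terms force $Mt^J\approx\pi$. The next two force the successive squares $t^{-1},t^{-2},t^{-4},\dots$ to be close to integers $K_i$. Up to sign, the differences $K_{i+1}-K_i^2$ serve as the unknowns of the equation, and the last term tests them.

**Lemma 4.1.**

1. *If $W_M(t)\ge0$ for some $t\in(0,1]$, then $D$ has an integer zero with $\|y\|_\infty\le M$.*
2. *If $D$ has an integer zero, there is a sequence of pairs $(M,t)$ with $t\to0^+$, $Mt^J\to\pi$ and $W_M(t)\to\rho$, where $\rho>0$.*

*Proof.* We begin with two estimates. For $x\in[0,1]$, we have $|g_\pm(x)|^2=1-x^2+x^4\le1$ and $|g_\pm(x)-\exp(\pm\mathbf jx)|\le x^2$. Write $\phi=Mt^J$. Since $J\ge3r+2$, for $t\in(0,1]$ we obtain
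$$|\sigma_e|\le1,\qquad|\sigma_e-\sin(\phi t^{-e})|\le Mt^{2J-2e}\le\phi\,t^{r+2}. \tag{4}$$

Next, let $X_i=t^{-e_i}$, so that $X_{i+1}=X_i^2$. For any integers $K_1,\dots,K_{k+1}$, put
$$\epsilon_i=X_i-K_i,\qquad y_i=(-1)^{K_i}(K_{i+1}-K_i^2).$$
Then $2X_i\epsilon_i=K_{i+1}-K_i^2+\epsilon_{i+1}+\epsilon_i^2$. Using $\sin\pi X_i=(-1)^{K_i}\sin\pi\epsilon_i$ and $|\sin x-x|\le|x|^3/6$, we get
$$|2X_i\sin\pi X_i-\pi y_i|\le\pi|\epsilon_{i+1}|+\pi\epsilon_i^2+11X_i|\epsilon_i|^3\qquad(1\le i\le k). \tag{5}$$

*Part 1.* The first term of (3) is less than one. Hence $1/100\le E\le1/2$, and each subtracted term is at most one. With $B=(1+v^Tv)^{1/2}$, this gives $tB^{2d}\le1/C$, and so $t\le tB^2\le1/100$.

From $1-\phi\le E\le\exp(-\phi)$ we get $1/2\le\phi\le\ln100<3\pi/2$. By (4), $|\sin\phi|\le2t^{r+1}<\sin(1/2)$. Thus $\phi\in(\pi/2,3\pi/2)$ and $|\phi-\pi|\le\pi t^{r+1}$. A second use of (4) gives $|\sigma_e-\sin(\pi t^{-e})|\le9t^{r+1-e}$. As $2e_i\le r$ for $i\le k$, it follows that
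$$|v_0-\pi|\le t,\qquad|v_i-2X_i\sin\pi X_i|\le18t\quad(1\le i\le k),\qquad|\sin\pi X_{k+1}|\le10t .$$

Let $K_i$ be an integer nearest to $X_i$, so that $|\sin\pi X_i|\ge2|\epsilon_i|$. For $i\le k$, we obtain $X_i|\epsilon_i|\le B/2$ and hence $|\epsilon_i|\le tB/2$. Also, $|\epsilon_{k+1}|\le5t$. The right side of (5) is therefore at most $16tB$, and
$$\|v-\pi(1,y)\|_\infty\le100\,tB\le B .$$
The segment from $v$ to $\pi(1,y)$ lies in the cube $[-2B,2B]^{k+1}$. By the mean value theorem,
$$|\pi^dD(y)-\tilde D(v)|\le d\|D\|(2B)^{d-1}\cdot100\,tB\le CtB^d\le1 .$$
Since $|\tilde D(v)|\le1$, the integer $D(y)$ has modulus at most $2/\pi$, so it is zero. Finally, $\|y\|_\infty\le B\le t^{-1/2}\le t^{-J}/2\le M$.

*Part 2.* Let $D(y)=0$. For an integer $K_1\to\infty$, define
$$K_{i+1}=K_i^2+(-1)^{K_i}y_i,\qquad t=K_{k+1}^{-1/r},\qquad M=\lceil\pi t^{-J}\rceil .$$
Then $\epsilon_{k+1}=0$ and $\epsilon_i(X_i+K_i)=(-1)^{K_i}y_i+\epsilon_{i+1}$. By downward induction, each $X_i\epsilon_i$ is bounded and $\epsilon_i\to0$.

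Since $|\phi-\pi|\le t^J$, (4) gives $\sigma_e=\sin(\pi t^{-e})+O(t^{r+2})$. Thus $\sigma_0$ and $\sigma_r$ are $O(t^{r+2})$, and (5) gives $v\to\pi(1,y)$. All subtracted terms in (3) tend to zero, while $E\to\exp(-\pi)\in(1/100,1/2)$. ∎

### 4.2. A string with signed couplings

Let $S$ be the $M\times M$ shift, $(Sx)_i=x_{i-1}$ with $x_0=0$. Then $I-SS^T$ and $I-S^TS$ project onto the first and the last coordinate.

A *string matrix* $Z$ is a square matrix whose entries are polynomials in two non-commuting symbols. Substituting $S$ and $S^T$ for the symbols gives an ordinary matrix $Z_M$. Set $H=b+J+1$.

**Lemma 4.2.** *From $D$ one can compute a string matrix $Z$ with integer coefficients and a rational $c>0$ such that:*

1. *If $D$ has no integer zero with $\|y\|_\infty\le M$, every eigenvalue $\mu$ of $Z_M$ satisfies $\mathrm{Re}\,\mu<-c|\mu|^{2H}$.*
2. *If $D$ has an integer zero, then for infinitely many $M$ some eigenvalue of $Z_M$ satisfies $\mathrm{Re}\,\mu>c|\mu|^{2H}$.*

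*Proof. Step 1: a loop gain.* By the choice of $b$, $t^bW_M$ is a polynomial in $t$, $E$ and the $\sigma_e$, with rational coefficients independent of $M$. Let $1/\kappa$ be the sum of the moduli of these coefficients, and set
$$F_M(t)=1+\kappa t^bW_M(t).$$
All arguments of that polynomial have modulus at most one on $[0,1]$, so $F_M\ge0$ there. Expanding (2) gives a finite sum
$$F_M(t)=\sum_{l\ge1}c_l(t)h_l(t)^M,$$
with $c_l,h_l\in\mathbb Q(\mathbf j)[t]$ independent of $M$. Let the integer $\nu$ exceed all their degrees, and define
$$\tau(u)=\frac{2-u-u^{-1}}4,\qquad\ell=M-1+\nu(M+1),\qquad G_M(u)=u^\ell F_M(\tau(u)).$$
Then $G_M$ is a polynomial with $G_M(0)=0$. Note that $\tau(e^{\mathbf j\theta})=\sin^2(\theta/2)$.

*Step 2: the roots of $1+G_M$.* In case 1, Lemma 4.1 gives $|G_M(u)|<1$ on the unit circle except possibly at $u=1$, where $0\le G_M(1)\le1$. By the Schwarz lemma, $|G_M(u)|<1$ inside the circle. Hence $1+G_M$ has no root with $|u|\le1$.

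In case 2, take the sequence $(M,t_0)$ from Lemma 4.1, and let $\theta_0=2\arcsin\sqrt{t_0}$. Implied constants may depend on $D$. For complex $\theta$ with $|\theta-\theta_0|\le5/\ell$, the point $t=\sin^2(\theta/2)$ satisfies $|t-t_0|=O(1/M)=O(t_0^J)$.

Let $\beta(t)$ be any of the bases $1-t^J$ and $g_\pm(t^{J-e})$ in (2). It satisfies $|\beta(t_0)|\le1$, and its derivative on $|t|\le2t_0$ is $O(t_0^{J-r-1})=O(t_0^{b+1})$. Therefore
$$|\beta(t)^M-\beta(t_0)^M|\le\big(1+O(t_0^{b+1}/M)\big)^M-1=O(t_0^{b+1}).$$
It follows, uniformly in these $\theta$, that
$$F_M(t)=F_M(t_0)+O(t_0^{b+1})=1+(\kappa\rho+o(1))t_0^b. \tag{6}$$

Choose a real $\theta_1$ with $|\theta_1-\theta_0|\le\pi/\ell$ and $e^{\mathbf j\ell\theta_1}=-1$. For $\theta=\theta_1+\mathbf j\zeta/\ell$ with $|\zeta|\le1$, we have
$$1+G_M(e^{\mathbf j\theta})=1-e^{-\zeta}F_M(\sin^2(\theta/2)).$$
By (6) and Rouché's theorem, the equation $\zeta=\log F_M(\sin^2(\theta/2))$ has a solution in this disc once $t_0$ is small, and $\zeta=(\kappa\rho+o(1))t_0^b$. Thus $z=e^{-\mathbf j\theta_1}e^{\zeta/\ell}$ is the reciprocal of a root of $1+G_M$. Here $|z|-1$ is positive and of exact order $t_0^{b+J}$, while $|z-1|=O(\sqrt{t_0})$. Hence
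$$z\to1,\qquad|z|>1,\qquad|z-1|^{2H}=o(|z|-1). \tag{7}$$

*Step 3: realization as a string.* For $\xi_0,\xi_1,\ldots\in\mathbb C^M$, consider the equations
$$\xi_l=u^\nu h_l(\tau(u))\big[S\xi_l+(I-SS^T)\xi_0\big]\qquad(l\ge1),$$
$$\xi_0=uS^T\xi_0-(I-S^TS)\sum_{l\ge1}u^\nu c_l(\tau(u))\,\xi_l .$$
The signals $\xi_l$ travel along the string, and $\xi_0$ carries their weighted sum back. Explicitly, $(\xi_l)_i=(u^\nu h_l(\tau(u)))^i(\xi_0)_1$, and $(\xi_0)_i=u(\xi_0)_{i+1}$ for $i<M$. All entries are determined by $(\xi_0)_1$, subject only to $(\xi_0)_1=-G_M(u)(\xi_0)_1$. A non-zero solution thus exists if and only if $1+G_M(u)=0$.

The equations have the form $\xi=\sum_{i=1}^{2\nu}u^iC_i\xi$, with string matrices $C_i$ over $\mathbb Q(\mathbf j)$. Let $T$ be the block companion matrix with first block row $(C_1,\dots,C_{2\nu})$ and identities on the block subdiagonal. The non-zero eigenvalues of $T_M$ are the reciprocals of the roots of $1+G_M$. In case 1, all eigenvalues of $T_M$ therefore satisfy $|z|<1$. In case 2, there are eigenvalues satisfying (7), with $M\to\infty$.

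*Step 4: from the disc to the half plane.* Let $\Theta\in\mathbb Z[z]$ be determined by
$$\Theta(z)+\Theta(1/z)=-2(2-z-1/z)^H .$$
The function $\mathrm{Re}\,\Theta(z)+|z-1|^{2H}$ is subharmonic and vanishes on the unit circle. Hence
$$\mathrm{Re}\,\Theta(z)\le-|z-1|^{2H}<0\qquad(|z|<1). \tag{8}$$
We have $\Theta(1)=0$, and $\Theta'(1)>0$ by Hopf's boundary lemma. On the unit disc, $|\Theta(z)|\le\|\Theta'\|\,|z-1|$. For $z$ as in (7), comparison with the point $z/|z|$ on the circle gives
$$\mathrm{Re}\,\Theta(z)=(\Theta'(1)+o(1))(|z|-1),\qquad|\Theta(z)|^{2H}=o(|z|-1). \tag{9}$$

Write $\Theta(T)=T'+\mathbf jT''$, where $T'$ and $T''$ have rational coefficients with common denominator $Q_0>0$. Set
$$Z=Q_0\begin{bmatrix}T'&-T''\\T''&T'\end{bmatrix},\qquad c=\tfrac12Q_0\,(Q_0\|\Theta'\|)^{-2H}.$$
The eigenvalues of $Z_M$ are the numbers $Q_0\Theta(z)$, for $z$ an eigenvalue of $T_M$, and their conjugates. Parts 1 and 2 now follow from (8) and (9). ∎

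### 4.3. Realization with two neighbors per agent

Let $Z$ be a string matrix with integer coefficients. Let the positive integer $\Lambda$ bound the length of its monomials. Let the positive integer $\Gamma$ bound the sum of the moduli of the coefficients in each row.

We write $Z^{\rm abs}$ for the result of replacing each coefficient by its modulus, and likewise for polynomials. All eigenvalues of $Z_M$ and $Z^{\rm abs}_M$ have modulus at most $\Gamma$.

**Lemma 4.3.** *Let $P=\sum_lP_lw^l\in\mathbb Z[w]$ be non-zero, and let $R$ be an integer with*
$$2^{R-\deg P-\Lambda-1}\ge\Gamma\|P\|. \tag{10}$$
*One can construct a module with $q=2$ such that every $\mathcal G_M$ has a node reachable from all others, and such that $2-w\notin\{0,1,2\}$ is a Laplacian eigenvalue of $\mathcal G_M$ if and only if one of the following holds:*
$$w^R(w^4+4)=P(w)\,\mu\quad\text{for an eigenvalue }\mu\text{ of }Z_M, \tag{11}$$
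$$w^R(w^4-4)=P^{\rm abs}(w)\,\mu\quad\text{for an eigenvalue }\mu\text{ of }Z^{\rm abs}_M. \tag{12}$$

*Proof.* The module contains a *reference agent* $o$, whose only link is $(o,o,-1)$. It contains two *core agents* $(\alpha,\pm)$ for each row index $\alpha$ of $Z$. All other agents are *relays*, and they lie on directed routes between core agents. From the core agent $(\alpha,\chi)$ we lay the following routes.

- Four *short routes*, of length 4, lead to $(\alpha,-\chi)$ within the module.
- For each term $\gamma\omega$ of $Z_{\alpha\beta}$, with coefficient $\gamma$ and monomial $\omega$, and for each $l$, there are $|\gamma P_l|$ *long routes* of length $R+4-l$ to $(\beta,\chi\,\mathrm{sgn}(\gamma P_l))$. The last edges of such a route spell $\omega$ from left to right, with displacement $-1$ for $S$ and $+1$ for $S^T$. Its other edges have displacement zero.

The routes from one core agent begin along a binary tree rooted at that agent. The short routes use the four nodes at depth 3 in the left subtree. The long routes use distinct nodes at depth $R-\deg P-\Lambda$ in the right subtree, and (10) ensures that there are enough of these. Beyond those nodes, each route has its own relays. Unused tree nodes are deleted. Finally, every agent other than $o$ that has only one link receives a second link, to $o$ in its own module.

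Thus $q=2$. Every agent has a path to the reference agent of its own module, and from there to $(o,1)$.

The Laplacian is block triangular. The block of the reference agents has eigenvalues in $\{0,1\}$. In the other block, the eigenvector equation at an agent with two neighbors says that $w$ times its value equals the sum of the values of its non-reference neighbors. At a relay whose route edge would leave the string, it says that $w-1$ times its value is zero. Since $w\ne1$, that value is zero, which matches the truncation in $S$ and $S^T$.

The relays form an acyclic graph and $w\ne0$, so their values are determined by those of the core agents. After eliminating them, a route of length $\ell'$ that spells $\omega$ contributes $w^{-\ell'}\omega(S,S^T)$. Let $x_+$ and $x_-$ collect the values of the core agents of each sign. Subtracting and adding their equations gives
$$(w^4+4)(x_+-x_-)=w^{-R}P(w)\,Z_M\,(x_+-x_-),$$
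$$(w^4-4)(x_++x_-)=w^{-R}P^{\rm abs}(w)\,Z^{\rm abs}_M\,(x_++x_-).$$
A non-zero solution exists exactly when (11) or (12) holds. ∎

### 4.4. Matching the stability boundary

For large $R$, equation (11) places a small image of the spectrum of $Z_M$ near the boundary point $1-\mathbf j$ of $\Omega$. That boundary is curved, and the margins in Lemma 4.2 vanish to order $2H$. We must therefore choose $P$ so that the image of the imaginary axis follows the boundary to at least that order.

**Lemma 4.4.** *Given positive integers $H,\Gamma,\Lambda$ and a rational $c>0$, one can compute $R$ and a non-zero $P\in\mathbb Z[w]$ satisfying (10), such that for every complex $\mu$ with $|\mu|\le\Gamma$:*

1. *Every root $w$ of the equation in (12) has $2-w\in\Omega$.*
2. *If $\mathrm{Re}\,\mu<-c|\mu|^{2H}$, every root $w$ of the equation in (11) has $2-w\in\Omega$.*
3. *If $\mathrm{Re}\,\mu>c|\mu|^{2H}$, the equation in (11) has a root $w$ for which $p_{2-w}$ has a root with positive real part.*

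*Proof.* Let $w_*=1+\mathbf j$. By (G2), for $w$ near $w_*$ the polynomial $p_{2-w}$ has one root $2\mathbf j+\psi(w)$, with $\psi$ analytic and $\psi(w_*)=0$. Its other roots have negative real part. Implicit differentiation gives
$$\psi'(w_*)=a(2\mathbf j)/p'_{1-\mathbf j}(2\mathbf j)\ne0,$$
and shows that the Taylor coefficients of $\psi$ at $w_*$ are computable elements of $\mathbb Q(\mathbf j)$. The same holds for the coefficients of $f(w)=(w^4+4)/\psi(w)$, which is analytic and non-zero near $w_*$.

Map each rational polynomial of degree less than $4H$ to its first $2H$ Taylor coefficients at $w_*$. This map is injective, because a real polynomial that vanishes to order $2H$ at $w_*$ does so at $\bar w_*$ too. By a dimension count, it is onto $\mathbb Q(\mathbf j)^{2H}$.

For $0\le l<2H$, let $f_l$ be the rational polynomial that matches $(w/w_*-1)^lf(w)$ in this sense. Let $Q>0$ be a common denominator of the $f_l$. For $R$ a multiple of 8, put
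$$P=Q\sum_{l<2H}\binom Rlf_l,\qquad\varepsilon=Q\,w_*^{-R}=Q\,2^{-R/2}.$$
Below, $R\to\infty$ and all estimates are uniform in $|\mu|\le\Gamma$. Since $\|P\|=O(R^{2H})$, condition (10) holds for large $R$.

On the disc $|w-w_*|\le1/R$, write
$$P(w)=\varepsilon w^Rf(w)(1+\Delta(w)).$$
By the binomial theorem, $\Delta$ vanishes to order at least $2H$ at $w_*$. On this disc $|w_*/w|^R=O(1)$, so $\Delta=O(R^{2H})$. The Schwarz lemma gives
$$|\Delta(w)|=O\big(R^{4H}|w-w_*|^{2H}\big). \tag{13}$$

Consider a root $w$ of either equation. If $|w|\le6/5$, then $2-w\in\Omega$ by (G1). Otherwise $|w^4\pm4|=O(R^{2H}(5/6)^R)$, with the sign of that equation, so $w$ is exponentially close to a root of $w^4\pm4$. Since $\Omega$ is open, (G1) proves part 1. It also covers all roots of (11) except those exponentially close to $w_*$ or $\bar w_*$. Conjugating $w$ and $\mu$ exchanges these two cases, so we consider $w_*$.

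By Rouché's theorem on $|w-w_*|=1/R$, there is exactly one such root. It satisfies
$$\psi(w)=\varepsilon\mu(1+\Delta(w)).$$
By (13), $\Delta(w)=o(1)$ at this root. Hence $|w-w_*|=O(|\psi(w)|)=O(\varepsilon|\mu|)$. Inserting this in (13) gives, for large $R$,
$$|\psi(w)/\varepsilon-\mu|\le O(R^{4H}\varepsilon^{2H})\,|\mu|^{2H}\le c|\mu|^{2H}.$$
In parts 2 and 3, $\mathrm{Re}\,\psi(w)$ therefore has the same strict sign as $\mathrm{Re}\,\mu$. This proves both parts for all large multiples $R$ of 8.

For a given $R$, the three assertions are first-order statements over the reals with rational coefficients. By (A2), we can test them together with (10) for $R=8,16,\dots$ until all hold. ∎

### 4.5. Proof of Theorem 3.1

Compute $Z$, $H$ and $c$ by Lemma 4.2, and read off $\Gamma$ and $\Lambda$. Compute $R$ and $P$ by Lemma 4.4, and build the module of Lemma 4.3. Zero is a simple Laplacian eigenvalue for every $M$, and $1,2\in\Omega$ by (G1).

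Suppose that $D$ has no integer zero with $\|y\|_\infty\le M$. Part 1 of Lemma 4.2 and parts 1 and 2 of Lemma 4.4 place all remaining eigenvalues in $\Omega$. Consensus is thus achieved over $\mathcal G_M$.

Suppose that $D$ has an integer zero. For infinitely many $M$, part 2 of Lemma 4.2 and part 3 of Lemma 4.4 give a solution $w$ of (11) for which $p_{2-w}$ has a root with positive real part. Then $2-w\notin\{0,1,2\}$, so it is a Laplacian eigenvalue, and that root is a closed-loop pole. ∎

## 5. Retrieving decidability

Theorem 3.1 uses open ends, two neighbors per agent, and agents of order at least two. We now show that each of these is needed. We then consider stability margins.

### 5.1. Closing the string into a ring

The *ring* of $M$ modules is defined like the string, but with module indices taken modulo $M$. Coinciding edges add their weights, and loops are ignored.

**Proposition 5.1.** *Given a module, an order $n$ and positive rational gains, it is decidable whether consensus is achieved on all of its rings.*

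*Proof.* The Laplacian is block circulant, with a symbol $\hat L(\zeta)=L_{-1}\zeta^{-1}+L_0+L_1\zeta$ that does not depend on $M$. Its spectrum is the union of the spectra of $\hat L(\zeta)$ over $\zeta^M=1$. All rings thus achieve consensus if and only if the ring with $M=1$ does and the set
$$\{\zeta:\ |\zeta|=1,\ \zeta\ne1,\ \hat L(\zeta)\text{ has an eigenvalue outside }\Omega\}$$
contains no root of unity. By (A2), this set can be computed as a finite union of arcs and algebraic points. Every arc contains a root of unity. An algebraic point is a root of unity exactly when its minimal polynomial is cyclotomic, which can be checked. ∎

### 5.2. First-order agents or a single neighbor

**Proposition 5.2.** *For positive rational gains, scalable stability of strings is decidable if $n=1$ or $q\le1$.*

*Proof.* The statement that $\mathcal G_M$ has a node reachable from all others can be written in monadic second-order logic over $(\{1,\dots,M\},<)$, using $m$ set variables for each set of nodes. By (A4), we can decide whether it holds for all $M$. This settles $n=1$, and the condition is necessary for every $n$.

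Suppose that it holds and that $q\le1$. A directed cycle in $\mathcal G_M$ would appear in $\mathcal G_{M+1}$ together with its translate. These would be two disjoint cycles with no outgoing edges, which contradicts the condition. All strings are therefore acyclic, and their non-zero eigenvalues equal 1. It remains only to test whether $1\in\Omega$. ∎

### 5.3. Impact of a stability margin

One may hope that a test exists if borderline cases are excluded. In two dimensions this fails, by a direct simulation of counter machines. Here the modules are placed on an $M\times M$ grid, and links may lead to the four adjacent modules.

**Proposition 5.3.** *Let $n\ge2$. There are $\delta>0$ and a neighborhood $\mathcal U$ of the gains of Lemma 2.2 such that no algorithm distinguishes the following cases for two-dimensional modules with $q=2$:*

1. *For all gains in $\mathcal U$ and all $M$, all poles except $n$ at the origin have real part at most $-\delta$.*
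2. *For all gains in $\mathcal U$ and all sufficiently large $M$, some pole has real part at least $\delta$.*

*Proof.* The proof of Lemma 4.3 applies with two shifts $S_1,S_2$, one for each coordinate. The only change is that the reference agent follows its predecessor in both directions, so its block has eigenvalues in $\{0,1,2\}$.

Given a two-counter machine, identify the counter values $0,\dots,M-1$ with the grid coordinates. Let $Y_M$ have an entry 1 from each configuration to its successor, whenever both lie in the grid. The tests on counter $i$ are the projections $S_iS_i^T$ and $I-S_iS_i^T$. Hence $Y_M$ arises from a matrix $Y$ of polynomials in the shifts and their transposes, with one row for each control state. Expanding the four test outcomes gives at most nine signed monomials per row, each of length at most six.

Let $Z=2Y-I$. If the machine has no periodic configuration, then $Y_M$ is nilpotent and $-1$ is the only eigenvalue of $Z_M$. Otherwise, $1$ is an eigenvalue of $Z_M$ for all large $M$.

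Apply Lemmas 4.4 and 4.3 with $H=1$, $c=1/2$, $\Gamma=19$ and $\Lambda=6$. The resulting $R$ and $P$ do not depend on the machine. In the first case, all non-zero Laplacian eigenvalues lie in one fixed compact subset of $\Omega$. In the second case, for all large $M$ they include one fixed $\lambda$ for which $p_\lambda$ has a root with positive real part. Continuity of roots gives $\delta$ and $\mathcal U$, and (A5) completes the proof. ∎

## 6. Discussion

### 6.1. Implications for modular design

Corollary 3.2 limits every method that proves scalable stability by a finite, mechanically checkable certificate, such as a hierarchy of matrix inequalities. If the method is sound, it misses some scalably stable module. By Corollary 3.3, testing all lengths up to a bound computed from the module cannot replace such a certificate.

Tegling et al. (2023) found that a predecessor-following formation can be fragile on a ring and stable on a line. For verification the order is reversed, since rings can always be checked and lines cannot.

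### 6.2. Scope and open questions

Theorem 3.1 concerns the verification of given gains. The eigenvalues that decide stability lie very close to the boundary of $\Omega$, and we do not claim that it is hard to find other gains that stabilize these strings. We have also not settled whether a fixed stability margin restores decidability in one dimension.

The modules are large, and their strings are neither balanced nor strongly connected. It would be interesting to know whether the result survives under those restrictions, and how fast $\bar N_{\max}(m)$ grows for small $m$.

## Appendix A. Results from logic

**(A1)** From a program and an input, one can compute a non-constant integer polynomial that has an integer zero if and only if the program halts on that input. In particular, the polynomials without integer zeros are not recursively enumerable (Matiyasevich, 1970; Davis, 1973).

**(A2)** The first-order theory of the ordered field of real numbers has effective quantifier elimination and is decidable (Tarski, 1951).

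**(A3)** For every partial computable function $F(e,i)$, there is a program $e$ that computes $i\mapsto F(e,i)$. This is Kleene's recursion theorem (Rogers, 1967).

**(A4)** It is decidable whether a monadic second-order sentence holds in all finite linear orders (Büchi, 1960).

**(A5)** It is undecidable whether a deterministic two-counter machine has a periodic configuration (Blondel et al., 2002).
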